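# How Fast May the Average Hessian Turn? Sharp Thresholds for Acceleration via Heavy Ball and Other Momentum Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Lin, Wibisono and Hu analyze Heavy Ball (HB) beyond quadratics through the Hessian averaged between the iterate and the minimizer. Their analysis needs a co-diagonalization condition, which they verify when the eigenvectors of this matrix stay fixed. We ask how fast the eigenvectors may turn before acceleration is lost.

With condition number $\kappa$, the critical angle per step has order $\kappa^{-3/4}$ for HB, $\kappa^{-5/8}$ for Nesterov's method, and $\kappa^{-1/2-1/(8m)}$ for the best method with $m$ momentum buffers. For the best stationary linear method with unlimited memory it has order $(\kappa\log\kappa)^{-1/2}$. We also determine how the optimal rates deteriorate beyond these angles. The lower bounds hold in dimension three, with eigenvalues that never change. Finally, once the angle reaches $\sqrt{2/(\kappa+1)}$, gradient descent is exactly optimal among all deterministic methods.

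## 1 Introduction

On a quadratic with condition number $\kappa$, Heavy Ball (Polyak, 1964) and the method of Nesterov (1983) replace the time scale $\kappa$ of gradient descent (GD) by $\sqrt\kappa$. To go beyond quadratics, Wang et al. (2022) write the gradient of a function $f$ with minimizer $w_*$ as

$$
g_t=H_t(w_t-w_*),\qquad H_t=H_f(w_t):=\int_0^1\nabla^2f\big(\theta w_t+(1-\theta)w_*\big)\,d\theta. \tag{1}
$$

They call $H_t$ the *average Hessian* and assume that it is positive definite. Their bound on the one-step progress of HB depends only on how the eigenvalues of $H_t$ change. A later erratum shows that this bound needs an extra condition $\spadesuit$, which they verify for diagonal Hessians.

This leaves a quantitative question: *how fast may the eigenvectors of $H_t$ move, and does the answer depend on the kind of momentum?* We measure the two kinds of change separately. Throughout, the largest allowed curvature is normalized to $1$ and the smallest is $\lambda=1/\kappa$, with $\kappa\ge2$.

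**Definition 1.** A sequence of symmetric matrices $\lambda I\preceq H_t\preceq I$ **turns at speed $\omega$ with drift $\delta$** if it has orthogonal diagonalizations $H_t=U_t\,\mathrm{Diag}(\lambda_{t,1},\dots,\lambda_{t,d})\,U_t^\top$ such that

$$
\|U_t-U_{t-1}\|\le\omega,\qquad |\log(\lambda_{t,i}/\lambda_{t-1,i})|\le\delta\qquad\text{for all }t,i .
$$

We write $\mathcal H(\omega,\delta)$ for the set of these sequences, in all dimensions.

> **Theorem 1** (informal version of Theorems 3 and 4). Let $\delta$ be at most a small multiple of $\kappa^{-1/2}$. The largest speed $\omega$ at which the rate $1-\Theta(1/\sqrt\kappa)$ can be guaranteed has the following order.
>
> | Best-tuned method | Critical speed |
> |---|---|
> | Heavy Ball | $\kappa^{-3/4}$ |
> | Nesterov's method | $\kappa^{-5/8}$ |
> | Stationary, memory $m$ | $\kappa^{-1/2-1/(8m)}$ |
> | Stationary, unlimited memory | $(\kappa\log\kappa)^{-1/2}$ |
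>
> For $\omega\ge\sqrt{2/(\kappa+1)}$, no deterministic method improves on GD.

Our contributions are as follows.

- We compute the instantaneous rate of constant-momentum HB exactly, in every dimension and without $\spadesuit$.
- We prove matching upper and lower bounds for the four families above, at every speed. The upper bounds are non-asymptotic and have no burn-in phase.
- We construct a smooth strongly convex function on which HB cycles, although its average Hessians along the cycle have constant eigenvalues and turn at speed only $O(\kappa^{-3/4})$.

## 2 Preliminaries

**Notations:** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We put $\xi_t=w_t-w_*$ and

$$
\varepsilon:=\omega\sqrt\kappa .
$$

The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript $m$ allows dependence on $m$.

**Definitions:** At time $t$, a method chooses $w_t$ and receives $g_t=H_t\xi_t$. It is *stationary* if

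$$
w_{t+1}=w_t-\sum_{n=0}^tk_n\,g_{t-n}
$$

for a bounded real sequence $(k_n)$, which may depend on $\kappa$ and $\omega$. It has *memory $m$* if $k(z)=\sum_nk_nz^{-n}$ is a ratio of polynomials of degree at most $m$. This is the case for linear recursions that store $m$ vectors besides the iterate; compare Yarotsky and Velikanov (2024).

With step size $\eta>0$ and momentum $\beta\in[0,1]$, the two classical methods have memory one:

$$
k_{\rm HB}(z)=\frac{\eta}{1-\beta/z},\qquad k_{\rm Nesterov}(z)=\eta\Big(1+\frac{\beta}{1-\beta/z}\Big).
$$

A method has *time constant* $N\ge1$ on a set of sequences if $\limsup_t\|\xi_t\|^{1/t}\le1-1/N$ for every sequence in the set and every start.

### 2.1 Prior analysis of momentum under a changing Hessian

**Prior approach 1 (perturbing a fixed Hessian):** Wang et al. (2021) and Pasechnyuk-Vilensky and Takáč (2026) obtain acceleration when $H_t$ stays close to a fixed matrix, on the scale of the smallest eigenvalue. To guarantee this over $\sqrt\kappa$ steps of a turning sequence, one needs $\omega=O(\kappa^{-3/2})$.

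**Prior approach 2 (tracking the function value):** Rogozin et al. (2018) and Metelev et al. (2023) apply Nesterov's potential to changing objectives with a common minimizer. They assume that the changes are rare or monotone, respectively. See also Dvinskikh et al. (2026) on slowly varying networks. A turn by $\omega$ can multiply $\xi^\top H_t\xi$ by $1+\Theta(\varepsilon)$, so absorbing this factor at each step requires $\omega=O(\kappa^{-1})$.

**Negative results:** Arbitrary changes prevent accelerated consensus (Kovalev et al., 2021), and GD is optimal under a restricted secant inequality and an upper error bound (Guille-Escuret et al., 2022). Neither model limits the motion of eigenvectors. The closest work to our instability mechanism is Banman et al. (2022). They show that periodic covariate shift can make HB diverge by parametric resonance, and give a Floquet criterion that they evaluate numerically.

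For fixed strongly convex objectives, Goujaud et al. (2023) construct cycles of HB, and Orvieto (2026) proves acceleration under bounds on higher derivatives. These results do not isolate the effect of turning.

## 3 Analysis

We begin with HB, where the effect of turning has a closed form, and then treat general stationary methods.

### 3.1 Why does HB tolerate more than the prior approaches suggest?

HB maps $(\xi_t,\xi_{t-1})$ to $(\xi_{t+1},\xi_t)$ by the matrix

$$
A_t=\begin{bmatrix}(1+\beta)I-\eta H_t&-\beta I\\ I&0\end{bmatrix}.
$$

Given diagonalizations $A_t=P_tD_tP_t^{-1}$, Wang et al. (2022) bound the product of these matrices through the *instantaneous rates* $\|\Psi_t\|$, where $\Psi_t=D_tP_t^{-1}P_{t-1}$. That bound is valid for any normalization of the eigenvectors. We choose one that eliminates $\spadesuit$.

**Lemma 1.** *Let $\beta=r^2$ with $0<r\le1$, and suppose $(1-r)^2I\prec\eta H_t\prec(1+r)^2I$. Put*

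$$
G_t=\big(\eta H_t-(1-r)^2I\big)\big((1+r)^2I-\eta H_t\big)^{-1}.
$$

*The matrices $P_t$ can be chosen so that*

$$
\|\Psi_t\|=\sqrt\beta\,\max\big\{\|G_t^{1/4}G_{t-1}^{-1/4}\|,\ \|G_t^{-1/4}G_{t-1}^{1/4}\|\big\}.
$$

*In particular, let $\eta=1$ and $r=1-0.9/\sqrt\kappa$. On $\mathcal H(\omega,\delta)$ with $\delta\le1$,*

$$
\|\Psi_t\|\le\sqrt\beta\,\big(1+C\delta+C\omega\kappa^{1/4}\big).
$$

The proof is in Appendix A. Thus the constant tuning suggested by Wang et al. accelerates when $\delta\le c\kappa^{-1/2}$ and $\omega\le c\kappa^{-3/4}$.

The norm behind the lemma is a discrete version of the *action* $x^\top H^{1/2}x+\dot x^\top H^{-1/2}\dot x$, the classical adiabatic invariant of an oscillator (Arnold, 1989). Each of its two blocks has condition number at most $\sqrt\kappa$, which makes it less sensitive to rotation than the energy.

### 3.2 New analysis

Our upper bounds use a weighted version of aggregated momentum (Lucas et al., 2019).

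> **Algorithm 1: Weighted aggregated momentum**
>
> **Required:** damping rates $0<\gamma=\gamma_0\le\gamma_1\le\dots\le\gamma_m\le1$, and weights $p_j\ge0$ with $\sum_jp_j=1$ and $p_0\ge1/3$.
>
> **Init:** $w_0$, buffers $b_j=0$, and step size $\eta=1/256$.
>
> **For** $t=0,1,\dots$: set $b_j\leftarrow(1-\gamma_j)b_j+\eta g_t$ for every $j$, and then $w_{t+1}=w_t-\sum_jp_jb_j$.

A buffer with $\gamma_j=1$ requires no memory. Define the *margin*

$$
\phi_*=\min_{\gamma\le\nu\le1}\ \sum_jp_j\min\{\gamma_j/\nu,\ \nu/\gamma_j\}.
$$

It is large when every frequency $\nu$ is close to a damping rate of substantial weight.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. If $\gamma\ge\kappa^{-1/2}$, $\varepsilon^2\le c_0\phi_*$ and $\delta\le c_0\gamma$, then on $\mathcal H(\omega,\delta)$ Algorithm 1 satisfies*

$$
\|\xi_t\|^2\le\frac C\gamma\Big(1-\frac c{\gamma\kappa}\Big)^t\|\xi_0\|^2\qquad\text{for all }t\ge0 .
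$$

Appendix B proves this by constructing an action for the whole collection of buffers.

For the lower bounds, we let the flattest direction precess like the axis of a spinning top. In $\mathbb R^3$, set

$$
H_t=hI-(h-\lambda)u_tu_t^\top,\qquad u_t=(\sin\theta\cos\Omega t,\ \sin\theta\sin\Omega t,\ \cos\theta), \tag{2}
$$

where $h\in[\lambda,1]$, $\theta\in[0,\pi/2)$ and $\Omega\in(0,\pi)$. The plane rotation taking $u_{t-1}$ to $u_t$ has distance $\|u_t-u_{t-1}\|$ from the identity. Hence (2) turns at speed $2\sin\theta\sin(\Omega/2)$ with zero drift. It couples a stiff mode to a flat one, as in classical combination resonance (Yakubovich and Starzhinskii, 1975).

To each stationary method we associate

$$
\psi(z)=\frac{z-1}{k(z)},\qquad F(s)=\frac{\psi(z)+\lambda}{\psi(z)+1}\quad\text{at }z=\frac{1+s}{1-s}.
$$

**Lemma 2.** *Suppose a stationary method has time constant $N$ on $\mathcal H(\omega,0)$, where $\omega>0$. Put $s_0=1/(2N-1)$ and $Q=4/\varepsilon^2$.*

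*(I) The function $F$ is holomorphic on $\{\operatorname{Re}s>-s_0\}$ and at infinity. It is real on the real axis and avoids $(-\infty,0]$. Moreover, $F(0)=\lambda$ and $F(1)=1$.*

*(II) For all $\nu>0$ and $a\ge0$,*

$$
\operatorname{Re}\frac1{a+1/F(i\nu)}\ \ge\ -Q\nu^2. \tag{3}
$$

Part (I) is the gain-margin description of convergence on quadratics, as used by Ugrinovskii et al. (2023). Part (II) is the new constraint imposed by turning. The proof is in Appendix C.

A gain–phase argument in the spirit of Bode (1945) turns (3) into a limit on the speed-up over GD.

**Lemma 3.** *In the setting of Lemma 2, let $\varepsilon\le1$. Then $N\ge\max\{\sqrt\kappa/4,\ \kappa/(8S)\}$, where one can take*

$$
S=48Q\ \text{ for HB},\qquad S=C_mQ^{2m}\ \text{ for memory }m,\qquad S=e^{CQ}\ \text{ in general}.
$$

The proof is in Appendix D.

### 3.3 Main theorem

**Theorem 3.** *Let $0<\varepsilon=\omega\sqrt\kappa\le1$ and $0\le\delta\le c_0/\sqrt\kappa$. Let $N_*$ be the infimum of the time constants on $\mathcal H(\omega,\delta)$ over a family of methods.*

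*(I) For HB, $N_*=\Theta(\sqrt\kappa+\kappa\varepsilon^2)$.*

*(II) For methods of memory $m\ge1$, $N_*=\Theta_m(\sqrt\kappa+\kappa\varepsilon^{4m})$. When $m=1$, a suitably tuned Nesterov method attains this order.*

*(III) For all stationary methods,*

$$
c\big(\sqrt\kappa+\kappa e^{-C/\varepsilon^2}\big)\le N_*\le C\big(\sqrt\kappa+\kappa e^{-c/\varepsilon^2}\big).
$$

*The upper bound uses $O(\log\kappa)$ buffers.*

Appendix E derives the theorem from Theorem 2 and Lemma 3. Equating the two terms in each bound gives the table in Theorem 1.

Until it reaches its ceiling of order $\sqrt\kappa$, the speed-up over GD depends only on $\varepsilon$. For example, at $\omega=\kappa^{-5/8}$ the best HB has time constant $\Theta(\kappa^{3/4})$, while Nesterov's method still attains $\Theta(\sqrt\kappa)$. For any fixed $\varepsilon>0$, however small, stationary methods gain only a constant factor over GD.

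The lower bounds use only the sequences (2), on which $\lambda_{\min}(H_t)=\lambda$ at all times. Part (I) therefore also covers every rule that sets the momentum as a function of $\lambda_{\min}(H_t)$, including the adaptive rule of Wang et al. (2022).

Theorem 3 concerns the linear dynamics $g_t=H_t\xi_t$. Its upper bounds apply to a fixed, possibly non-convex, function whenever the average Hessians along the run satisfy Definition 1. Its lower bounds are stated for sequences of matrices. Section 4.2 realizes the HB threshold with a fixed function.

### 3.4 Slightly faster turning makes GD optimal

GD with step size $2/(1+\lambda)$ contracts the error by $\rho:=(\kappa-1)/(\kappa+1)$ at every step, however $H_t$ moves. A small amount of turning makes this rate unbeatable.

**Theorem 4.** *Let $\omega\ge\sqrt{2/(\kappa+1)}$, $T\ge1$ and $d\ge2T+1$. For every deterministic method on $\mathbb R^d$, there are $w_*\ne w_0$ and a sequence in $\mathcal H(\omega,0)$ such that $\|\xi_T\|\ge\rho^T\|\xi_0\|$.*

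*Proof.* We use a resisting oracle (Nemirovski and Yudin, 1983). Translate so that $w_0=0$. Given orthonormal vectors $e_0,\dots,e_T$, define unit vectors

$$
v_T=e_T,\qquad v_t=\sqrt{1-\rho^2}\,e_t+\rho v_{t+1},\qquad u_t=\frac{v_t+v_{t+1}}{\sqrt{2+2\rho}}\qquad(t<T).
$$

Put $w_*=v_0$ and $H_t=I-(1-\lambda)u_tu_t^\top$ for $t<T$, and keep $H_t$ constant afterwards. Since $\langle v_{t-1},v_{t+1}\rangle=\rho^2$,

$$
\|u_t-u_{t-1}\|^2=\frac{2-2\rho^2}{2+2\rho}=\frac2{\kappa+1}.
$$

So the sequence lies in $\mathcal H(\omega,0)$. We also have

$$
H_tv_t=\frac{1+\lambda}2(v_t-\rho v_{t+1})=\sqrt\lambda\,e_t,\qquad w_*=a_t+\rho^tv_t,\qquad a_t:=\sqrt{1-\rho^2}\sum_{i<t}\rho^ie_i .
$$

If $w_t$ is orthogonal to $e_t,\dots,e_T$, it follows that $g_t=w_t-a_t-\rho^t\sqrt\lambda\,e_t$. This answer involves only $e_0,\dots,e_t$.

We may therefore choose each $e_t$ after seeing $w_t$, orthogonal to $w_1,\dots,w_t$ and to $e_0,\dots,e_{t-1}$. Then $\|\xi_0\|=1$ and $\|\xi_T\|\ge\langle w_*-w_T,e_T\rangle=\rho^T$. ∎

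For arbitrary deterministic methods, Theorems 3 and 4 locate the critical speed between $c(\kappa\log\kappa)^{-1/2}$ and $\sqrt2\,\kappa^{-1/2}$. We do not know whether non-stationary methods can remove the factor $\sqrt{\log\kappa}$.

## 4 Examples of turning Hessians

### 4.1 Example 1

Consider least squares with a fixed target $w_*$ and covariates whose second-moment matrix at time $t$ is $H_t$. The population gradient is exactly $H_t(w-w_*)$, which is the model of Banman et al. (2022). Every sequence in Definition 1 arises in this way. So both sides of Theorem 3 apply to full-gradient training while the principal axes of the data rotate.

### 4.2 Example 2

A fixed objective can generate the harmful rotation by itself.

**Proposition 1.** *For every sufficiently large $\kappa$, there is a $1$-smooth, $\frac\lambda2$-strongly convex $f\in C^\infty(\mathbb R^3)$ with Lipschitz Hessian such that:*

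- *HB with $\eta=1$ and $\beta_t=\big(1-0.9\sqrt{\lambda_{\min}(H_f(w_t))}\big)^2$ has a cycle of period eight.*
- *Along the cycle, the average Hessians have constant eigenvalues, the smallest being $\lambda$, and turn at speed $O(\kappa^{-3/4})$.*

Here HB starts from two consecutive points of the cycle, as in the examples of Goujaud et al. (2023). The new feature is the control of the average Hessians. It shows that the exponent $1/4$ in Lemma 1 is sharp even for fixed strongly convex functions. The proof is in Appendix F.

## A Proof of Lemma 1

Define $T_t(a,b)=\big(G_t^{1/4}(a+rb),\,G_t^{-1/4}(a-rb)\big)$. In an eigendirection of $H_t$ with eigenvalue $h$, its squared norm is a positive multiple of

$$
\big(\eta h-(1-r)^2\big)(a+rb)^2+\big((1+r)^2-\eta h\big)(a-rb)^2=4r\,(a^2-\tau ab+\beta b^2),
$$

where $\tau=1+\beta-\eta h$. The HB step $(a,b)\mapsto(\tau a-\beta b,a)$ multiplies this form by $\beta$.

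Hence $T_tA_tT_t^{-1}$ is $r$ times an orthogonal matrix. Write it as $W_tD_tW_t^*$, with $W_t$ unitary and $D_t/r$ diagonal and unitary. For $P_t=T_t^{-1}W_t$ we obtain

$$
\|\Psi_t\|=r\|T_tT_{t-1}^{-1}\|,\qquad T_tT_{t-1}^{-1}=\mathrm{Diag}\big(G_t^{1/4}G_{t-1}^{-1/4},\ G_t^{-1/4}G_{t-1}^{1/4}\big).
$$

This proves the formula.

For the stated tuning, $G_t=U_t\Gamma_tU_t^\top$, where $\Gamma_t$ is diagonal with entries $(h-0.81\lambda)/((1+r)^2-h)$ at $h=\lambda_{t,i}$. These entries lie in $[c/\kappa,C]$, and their logarithms are $C$-Lipschitz in $\log h$. Since $\|U_t^\top U_{t-1}-I\|\le\omega$,

$$
\big\|\Gamma_t^{\pm1/4}U_t^\top U_{t-1}\Gamma_{t-1}^{\mp1/4}\big\|\le e^{C\delta}+C\omega\kappa^{1/4}.\qquad∎
$$

## B Proof of Theorem 2

### B.1 A Lyapunov function for one eigendirection

Let $\ell=\eta/\kappa$, and note that $\ell\le\gamma^2$. Let $h\in[\ell,1/256]$ be an eigenvalue of $\eta H_t$. In its eigendirection, a step acts on scalars by

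$$
b_j^+=\beta_jb_j+hx,\qquad x^+=x-\mathbb E\,b_j^+ .
$$

Here $\beta_j=1-\gamma_j$, and $\mathbb E$ averages over $j$ with weights $p_j$. Write $\Delta$ for the change in this step, and put

$$
v=\mathbb Eb_j,\qquad y=x+v,\qquad M^2=\mathbb Eb_j^2,\qquad e=hx^2+M^2,\qquad n_j=\tfrac12(b_j^++b_j).
$$

Then $y^+=x$, $|v|\le M$ and $|b_0|\le\sqrt3M$. Also

$$
(2-\gamma_j)b_j=2n_j-hx,\qquad\text{so}\qquad|b_j|\le2|n_j|+h|x|. \tag{4}
$$

Let $\Gamma=\mathbb E[1/\gamma_j]$, which lies in $[\frac1{3\gamma},\frac1\gamma]$, and let $\bar x=y-\mathbb E[(b_j-b_0)/\gamma_j]$. Then $\Delta\bar x=-\gamma\Gamma b_0$ and $|\bar x-x|\le4M/\gamma$. Define

$$
E=hxy+\mathbb E\big[(1-\tfrac{\gamma_j}2)b_j^2\big],\qquad Y_j=yb_j,\qquad Z=\mathbb E\frac{(b_0-b_j)^2}{2(1-\beta_0\beta_j)},\qquad W=\frac{\bar x^2}{2\Gamma}.
$$

Direct expansion gives

$$
\begin{aligned}
\Delta E&=-2\,\mathbb E[\gamma_jn_j^2],\\
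\Delta Y_j&=hx^2-\gamma_jxb_j-vb_j,\\
\Delta Z&=b_0v-\mathbb E\frac{(1-\beta_0^2)b_0^2+(1-\beta_j^2)b_j^2}{2(1-\beta_0\beta_j)}\ \le\ b_0v-\tfrac12M^2,\\
\Delta W&=-\gamma\bar xb_0+\tfrac12\gamma^2\Gamma b_0^2\ \le\ -\gamma xb_0+10M^2 .
\end{aligned}
$$

The bound on $\Delta Z$ uses $\beta_j\le\beta_0$. We combine these relations in two ways.

First, $\Delta(W-Y_0)\le-hx^2+12M^2=-e+13M^2$. By (4), $M^2\le8\,\mathbb En_j^2+2h^2x^2$. Hence

$$
\Delta(W-Y_0)\le-\tfrac34e+104\,\mathbb En_j^2. \tag{5}
$$

Second, let $\nu=\max\{\sqrt h,\gamma\}$. Young's inequality and (4) give

$$
\Delta(Y_0+Z)\le hx^2+\sqrt3\,\gamma|x|M-\tfrac12M^2\le4\nu^2x^2-\tfrac14M^2
$$

and

$$
\begin{aligned}
\Delta Y_j&\ge hx^2-2\gamma_j|x||n_j|-M\big(2|n_j|+h|x|\big)\\
&\ge\tfrac12hx^2-\tfrac1{128}M^2-\big(256+4\gamma_j^2/h\big)n_j^2 .
\end{aligned}
$$

So $X_j:=\frac1{16}(Y_0+Z)-Y_j$ satisfies

$$
\Delta X_j\le-\tfrac1{128}e+\tfrac14(\nu^2-h)x^2+260\max\{1,\gamma_j^2/h\}\,n_j^2. \tag{6}
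$$

Now define

$$
\phi_j=p_j\frac{\gamma_j}\nu\min\Big\{1,\frac h{\gamma_j^2}\Big\},\qquad\phi=\frac\gamma\nu+\sum_j\phi_j .
$$

Checking the cases $h\ge\gamma^2$ and $h<\gamma^2$ separately shows that

$$
\phi_j\le p_jh/\nu^2,\qquad\phi_*\le\phi\le2,\qquad\phi h\ge\gamma h/\nu\ge\ell. \tag{7}
$$

The Lyapunov function and its dissipation are

$$
V_h=\frac{200}\nu E+\frac\gamma\nu(W-Y_0)+\sum_j\phi_jX_j,\qquad D_h=\phi\,e .
$$

In $\Delta V_h$, the $n_j^2$ terms from (5) and (6) total at most $\frac{364}\nu\mathbb E[\gamma_jn_j^2]$, so they are absorbed by $\frac{200}\nu\Delta E$. The term $\frac14\sum_j\phi_j(\nu^2-h)x^2$ vanishes if $h\ge\gamma^2$. Otherwise it is at most $\frac14hx^2\le\frac\gamma{4\nu}e$, by (7). Therefore

$$
\Delta V_h\le-D_h/128. \tag{8}
$$

### B.2 Size of the Lyapunov function

The definitions, (7) and Young's inequality give

$$
0.4e\le E\le2e,\qquad0\le Z\le4M^2/\gamma,\qquad\sum_j\phi_j\big(\tfrac1{16}|Y_0|+|Y_j|\big)\le e/\nu,
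$$

$$
\tfrac18\gamma^2x^2-18M^2\ \le\ \gamma(W-Y_0)\ \le\ C(\gamma^2x^2+M^2).
$$

For the last lower bound, use $W\ge\frac\gamma4x^2-8M^2/\gamma$ and $|Y_0|\le2(|x|+M)M$. Since $1/\nu\le\phi/\gamma$ and $1\le\nu^2/h\le\gamma^2/\ell$, we conclude that

$$
\tfrac18\gamma x^2\le V_h\le C\big(\nu x^2+\phi M^2/\gamma\big)\le C\gamma\kappa\,D_h. \tag{9}
$$

### B.3 Changing the eigenvalues

The coefficients $1/\nu$ and $\phi_j$ are continuous, piecewise powers of $h$ with exponents in $[-1,1]$. The coefficient $\gamma/\nu$ is constant for $h<\gamma^2$. For $h\ge\gamma^2$ we have $\gamma|W-Y_0|\le Ce$. The estimates of B.2 thus give, except at finitely many $h$,

$$
|h\,\partial_hV_h|\le C\big(e/\nu+\phi M^2/\gamma\big)\le CD_h/\gamma,\qquad|h\,\partial_hD_h|\le2D_h. \tag{10}
$$

Consider the full state $(\xi_t,b_0,\dots,b_m)$ just before step $t$. Let $\mathcal V_t$ and $\mathcal D_t$ be the sums of $V_h$ and $D_h$ over the eigendirections given by $U_t$. Let $\mathcal V_t^-$ be the sum of $V_h$ for the same state, but with the eigenvalues and eigenvectors of time $t-1$. Set $\mathcal V_0^-=\mathcal V_0$.

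We pass from $\mathcal V_t$ to $\mathcal V_t^-$ in two stages, starting with the eigenvalues. For small $c_0$, (10) shows that this changes the value by at most $C(\delta/\gamma)\mathcal D_t$. It also shows that the new total dissipation is at most $2\mathcal D_t$.

### B.4 Changing the eigenvectors

Write $V_h=a(h)x^2+x\,l_h(b)+q_h(b)$, where $l_h$ is linear and $q_h$ is quadratic in the buffers. Here $a(h)=200h/\nu+\gamma/(2\Gamma\nu)$. The definitions and (9) give

$$
\Big|a(h)-\frac1{2\Gamma}\Big|\le C\sqrt h,\qquad|l_h(b)|\le CM,\qquad0\le q_h(b)\le C\phi M^2/\gamma .
$$

Index the eigendirections by $i$, now with the eigenvalues of time $t-1$, and put $\mathsf M^2=\sum_iM_i^2$. By (7),

$$
\|x\|^2\le\frac{2\mathcal D_t}\ell,\qquad\sum_ih_ix_i^2+\mathsf M^2\le\frac{2\mathcal D_t}{\phi_*},\qquad\sum_i\phi(h_i)^2M_i^2\le4\mathcal D_t .
$$

The change of basis multiplies $x$ and every buffer by an orthogonal matrix within $\omega$ of the identity. It preserves $\|x\|^2/(2\Gamma)$. By Cauchy–Schwarz, the remaining terms change by at most

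$$
C\omega\|x\|\Big[\Big(\sum_ih_ix_i^2\Big)^{1/2}+\omega\|x\|+\mathsf M\Big]+\frac C\gamma\,\omega\mathsf M\Big[\sqrt{\mathcal D_t}+\omega\mathsf M\Big].
$$

Put $\tau^2=\omega^2/(\ell\phi_*)\le256c_0$. Since $\ell\le\gamma^2\le1$ and $\phi_*\le1$, this change is at most $C(\tau+\tau^2)\mathcal D_t$.

For small enough $c_0$, the two stages give $|\mathcal V_t-\mathcal V_t^-|\le\mathcal D_t/256$. By (8) and (9),

$$
\mathcal V_{t+1}^-\le\mathcal V_t-\frac{\mathcal D_t}{128}\le\mathcal V_t^--\frac{\mathcal D_t}{256}\le\Big(1-\frac c{\gamma\kappa}\Big)\mathcal V_t^- .
$$

Finally, $\mathcal V_0\le C\|\xi_0\|^2$ and $\mathcal V_t^-\ge\gamma\|\xi_t\|^2/8$. ∎

## C Proof of Lemma 2

Write $\hat r(z)=\sum_tr_tz^{-t}$ for the generating function of a sequence $(r_t)$.

**(I)** Take $\theta=0$ in (2). In a direction of curvature $h\in[\lambda,1]$, the error at time $t$ is $r_t$ times the initial error, where

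$$
\big(z-1+hk(z)\big)\hat r(z)=z\qquad(|z|>1). \tag{11}
$$

By assumption, $\hat r$ is holomorphic on $|z|>1-1/N$, including infinity. Equation (11) says that

$$
\frac\psi{\psi+h}=(1-1/z)\,\hat r .
$$

Thus $\psi$ extends meromorphically to this region and avoids $-h$ for every $h\in[\lambda,1]$. Moreover, $\psi(1)=0$ and $\psi(\infty)=\infty$. In the variable $s$, the region is the complement of the closed disc with diameter $[-1/s_0,-s_0]$. This proves (I).

**(II)** By continuity, we may assume $a>0$. Set

$$
h=\frac{1+a\lambda}{1+a},\qquad\hat q=\frac1{\psi+h},\qquad G=\frac1{a+1/F}.
$$

Then $1-(h-\lambda)\hat q=(1+a)G$. By (I), the sequence $q_n$ decays geometrically and $q_0=0$.

Use (2) with $\Omega=2\arctan\nu$ and any $\theta\in(0,\pi/2)$ such that $2\nu\sin\theta\le\omega$. This sequence belongs to $\mathcal H(\omega,0)$. Start at $\xi_0=(0,0,1)$ and put $y_t=u_t^\top\xi_t$. Since $g_t=h\xi_t-(h-\lambda)u_ty_t$,

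$$
\xi_t=r_t\xi_0+(h-\lambda)\sum_{n=1}^tq_nu_{t-n}y_{t-n}.
$$

Take the inner product with $u_t$, using $u_t^\top u_{t-n}=\cos^2\theta+\sin^2\theta\cos n\Omega$. The sequence $y_t$ is bounded because the method converges. So for real $z>1$,

$$
J(z)\hat y(z)=\hat r(z)\cos\theta,\qquad J(z):=1-(h-\lambda)\big[\cos^2\theta\,\hat q(z)+\sin^2\theta\operatorname{Re}\hat q(ze^{i\Omega})\big].
$$

By (11), $\hat r(z)\ne0$, so $J$ has no zero on $(1,\infty)$. As $J(\infty)=1$, we get $J(1)\ge0$. The point $z=e^{i\Omega}$ corresponds to $s=i\nu$, so this reads

$$
\cos^2\theta\,G(0)+\sin^2\theta\operatorname{Re}G(i\nu)\ge0 .
$$

If $2\nu\le\omega$, let $\theta\to\pi/2$ to obtain $\operatorname{Re}G(i\nu)\ge0$. Otherwise take $\sin\theta=\omega/(2\nu)$. Since $0<G(0)\le\lambda$, this gives $\operatorname{Re}G(i\nu)\ge-4\lambda\nu^2/\omega^2=-Q\nu^2$. ∎

## D Proof of Lemma 3

### D.1 Reduction to a bound on $F$

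Suppose $G$ is holomorphic on the closed right half-plane and at infinity, and real on the real axis. Poisson's formula states that

$$
\frac{G(s)}s=\frac2\pi\int_0^\infty\frac{\operatorname{Re}G(i\nu)}{s^2+\nu^2}\,d\nu\qquad(s>0). \tag{12}
$$

The principal square root $\sigma=\sqrt F$ has positive real part, so $\sigma(s)/s$ is non-increasing. Thus

$$
F(s)/s^2\text{ is non-increasing},\qquad F(s)\ge s^2\quad\text{on }(0,1]. \tag{13}
$$

Apply the same argument to $\sigma(\cdot-a)$ and let $a\uparrow s_0$. This gives $\sigma(s_0)\le2\sigma(0)$, that is, $F(s_0)\le4\lambda$. Since $N\ge1/(2s_0)$, (13) yields $N\ge\sqrt\kappa/4$.

The bound $N\ge\kappa/(8S)$ follows in the same way once we prove

$$
F(s)\ge s/S\qquad\text{on }(0,1]. \tag{14}
$$

We use the following consequence of (3):

$$
\frac1{F(i\nu)}=-A+iB\ \text{ with }A\ge|B|\quad\Longrightarrow\quad2Q\nu^2|B|\ge1. \tag{15}
$$

Indeed, $B\ne0$ by Lemma 2(I), and the choice $a=A-|B|$ makes the left side of (3) equal to $-1/(2|B|)$. Note also that $Q\ge4$.

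### D.2 Heavy Ball

Here $\psi(z)=(z-1)(1-\beta/z)/\eta$, so

$$
\eta\,\psi(e^{i\Omega})=-(1+\beta)(1-\cos\Omega)+i(1-\beta)\sin\Omega. \tag{16}
$$

On $(-\infty,-1]$, the function $\psi$ is real, tends to $-\infty$, and avoids $-1$. Hence $\psi(-1)<-1$, which means $\eta<2(1+\beta)$. We can therefore choose $\Omega\in(0,\pi)$ with $1-\cos\Omega<3/2$ such that

$$
\psi(e^{i\Omega})=-\tfrac{1+\lambda}2+iy,\qquad0\le y\le(1-\beta)/\eta .
$$

Put $\nu=\tan(\Omega/2)$ and $p=(1-\lambda)/2$. Then $\nu^2<3$, $p\ge1/4$, and

$$
\frac1{F(i\nu)}=-\frac{(p+iy)^2}{p^2+y^2}.
$$

If $y\le p/3$, then (15) applies with $|B|\le8y$ and gives $y\ge1/(48Q)$. Otherwise $y\ge1/12$. In both cases $(1-\beta)/\eta\ge1/(48Q)$.

For $s\in(0,1)$ we have $z-1\ge2s$, and hence $\psi(z)\ge s/(24Q)$. Therefore $F(s)\ge\psi/(1+\psi)\ge s/(48Q)$, which is (14).

### D.3 Memory $m$

Now $F$ is rational, with at most $m+1$ zeros and $m+1$ poles, all in the open left half-plane. Their moduli divide $(0,1)$ into at most $2m+3$ open intervals. Define the *slope* $n$ of an interval $(\alpha,\alpha')$ as the number of zeros minus the number of poles of modulus at most $\alpha$, counted with multiplicity.

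For $s>0$ and $\operatorname{Re}\zeta<0$, we have $\max\{s,|\zeta|\}\le|s-\zeta|\le2\max\{s,|\zeta|\}$. So for $0<s\le s'$ in $[\alpha,\alpha']$,

$$
R:=\frac{F(s')/s'}{F(s)/s}=\Theta_m\big((s'/s)^{n-1}\big).
$$

By (13), also $R\le s'/s$. If $n\le1$, then $R\le C_m$. If $n\ge3$, the two estimates force $s'/s\le C_m$, and again $R\le C_m$.

Suppose $n=2$. Put $\nu=\sqrt{\alpha\alpha'}$ and $\tau=\sqrt{\alpha/\alpha'}$. On $|s|=\nu$, each factor $s-\zeta$ of $F$ equals $s(1+O(\tau))$ if $|\zeta|\le\alpha$, and $-\zeta(1+O(\tau))$ otherwise. Thus, if $\tau\le c_m$,

$$
\frac1{F(i\nu)}=-\frac{1+O_m(\tau)}{F(\nu)} .
$$

Then (13) and (15) give $C_mQ\tau\ge1$. This inequality also holds trivially when $\tau>c_m$. Hence $R\le\tau^{-2}\le C_mQ^2$.

At most $m$ intervals have slope two. Indeed, at least two zeros precede the first such interval. Between two such intervals lie equally many zeros and poles, and hence at least one zero.

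Multiplying the bounds on $R$ over the intervals between $s$ and $1$ gives $1=F(1)\le C_mQ^{2m}F(s)/s$, which is (14).

### D.4 Unlimited memory

The function $y(s)=s^2/F(s)$ is non-decreasing, with $y(0)=0$ and $y(1)=1$. Choose $s_1$ with $y(s_1)=1/(2Q)$. We claim that

$$
s\,y'(s)\ge c/Q\qquad\text{on }[s_1,1]. \tag{17}
$$

Fix $s\in[s_1,1]$ and put $\vartheta=1-s\sigma'(s)/\sigma(s)$, so that $sy'=2\vartheta y$. If $\vartheta\ge1/6000$, the claim is immediate. Suppose $\vartheta<1/6000$.

Differentiating (12) for $G=\sigma$ gives

$$
\vartheta\sigma(s)=\frac4\pi\int_0^\infty\frac{s^3\operatorname{Re}\sigma(i\nu)}{(s^2+\nu^2)^2}\,d\nu\ \ge\ \frac1{\pi s}\int_0^s\operatorname{Re}\sigma(i\nu)\,d\nu .
$$

The function $G=\sigma^{-1/2}$ satisfies $\operatorname{Re}G\ge|G|/\sqrt2$, so (12) also gives

$$
\frac1s\int_0^s|\sigma(i\nu)|^{-1/2}\,d\nu\le\sqrt2\,\pi\,\sigma(s)^{-1/2}.
$$

By Markov's inequality, at some $\nu\in(0,s)$ both integrands on $(0,s)$ are at most three times their means. At this point,

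$$
\operatorname{Re}\sigma(i\nu)\le10\vartheta\,\sigma(s),\qquad|\sigma(i\nu)|\ge\sigma(s)/200 .
$$

Hence $\operatorname{Re}\sigma(i\nu)\le|\sigma(i\nu)|/3$, which implies the hypothesis of (15). Moreover,

$$
|B|\le\frac{2\operatorname{Re}\sigma(i\nu)}{|\sigma(i\nu)|^3}\le\frac{C\vartheta}{F(s)} .
$$

So (15) gives $1\le CQ\vartheta\,y(s)$, which proves (17).

Integrating (17) gives $s_1\ge e^{-CQ}$. For $s\ge s_1$, (13) gives $F(s)/s\ge s_1$. For $s<s_1$, we use (12) together with (3) at $a=0$:

$$
\frac{F(s)}s-\frac{F(s_1)}{s_1}=\frac2\pi\int_0^\infty\frac{(s_1^2-s^2)\operatorname{Re}F(i\nu)}{(s^2+\nu^2)(s_1^2+\nu^2)}\,d\nu\ \ge\ -Q(s_1-s).
$$

Since $F(s_1)/s_1=2Qs_1$, we again obtain $F(s)/s\ge s_1$. This proves (14) with $S=e^{CQ}$. ∎

## E Proof of Theorem 3

The lower bounds follow from Lemma 3, because $\mathcal H(\omega,0)\subseteq\mathcal H(\omega,\delta)$.

For the upper bounds, Theorem 2 gives time constant $O(\gamma\kappa)$ whenever $\gamma\ge\kappa^{-1/2}$ and $\varepsilon^2\le c_0\phi_*$. If a choice below gives $\gamma>1/2$, we use GD instead. It belongs to every family and has time constant $\kappa$.

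- **HB.** Use one buffer, so that $\phi_*=\gamma$. Take $\gamma=\max\{\kappa^{-1/2},C\varepsilon^2\}$.
- **Nesterov's method.** With $\beta=1-\gamma\ge1/2$ and step size $1/(256(1+\beta))$, this is Algorithm 1 with $\gamma_1=1$ and $(p_0,p_1)=(\beta,1)/(1+\beta)$. Thus $\phi_*\ge\sqrt\gamma/3$. Take $\gamma=\max\{\kappa^{-1/2},C\varepsilon^4\}$.
- **Memory $m$.** Set $\gamma_j=\gamma^{1-j/m}$, $p_0=1/2$, and $p_j=1/(2m)$ for $1\le j\le m$. This has memory $m$ because $\gamma_m=1$. Each $\nu\in[\gamma,1]$ is within a factor $\gamma^{-1/(2m)}$ of some $\gamma_j$, so $\phi_*\ge\gamma^{1/(2m)}/(2m)$. Take $\gamma=\max\{\kappa^{-1/2},C_m\varepsilon^{4m}\}$.
- **Unlimited memory.** In the previous construction, let $m=\lceil\log(1/\gamma)\rceil$. Then $\phi_*\ge c/\log(1/\gamma)$. Take $\gamma=\max\{\kappa^{-1/2},e^{-c/\varepsilon^2}\}$. ∎

## F Proof of Proposition 1

**The cycle.** Let $\beta=(1-0.9\sqrt\lambda)^2$ and $\Omega=\pi/4$. By (16), $\psi(e^{i\Omega})=-A+iB$, where $A\to2-\sqrt2$ and $B=\Theta(\kappa^{-1/2})$ as $\kappa\to\infty$. Put $h=A+B$, and define $\theta$ by

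$$
\frac{\sin^2\theta}{2B}+\frac{\cos^2\theta}h=\frac1{h-\lambda}.
$$

Then $\sin\theta=\Theta(\kappa^{-3/4})$, so the sequence (2) has the required speed. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and set

$$
w_t=(h-\lambda)\Big(\frac{e^{i\Omega t}\sin\theta}{B(1+i)},\ \frac{\cos\theta}h\Big).
$$

The choice of $\theta$ gives $u_t^\top w_t=1$. Hence $H_tw_t$ has last coordinate zero, and its complex coordinate is $-\psi(e^{i\Omega})$ times that of $w_t$. Therefore

$$
w_{t+1}-(1+\beta)w_t+\beta w_{t-1}=-H_tw_t ,
$$

which is the HB recursion with $w_*=0$.

**The function.** Let $\bar H=\mathrm{Diag}(h,h,\lambda)$, and put

$$
x_t=\bar H^{1/2}w_t,\qquad E_t=\bar H^{-1/2}H_t\bar H^{-1/2}-I .
$$

The eight points $x_t$ have norms and mutual distances $\Theta(\kappa^{-1/4})$. Also

$$
\|E_t\|=O(\sqrt\kappa\sin\theta+\kappa\sin^2\theta)=O(\kappa^{-1/4}).
$$

Fix a smooth function $\chi$ that is supported in the unit ball and equals one near zero. Choose $r=\Theta(\kappa^{-1/4})$ so that the closed balls of radius $r$ around the $x_t$ are disjoint and miss the origin. Define

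$$
g(x)=\tfrac12\|x\|^2+\tfrac12\sum_{t=0}^7\chi\Big(\frac{x-x_t}r\Big)(x-x_t)^\top E_t(x-x_t),\qquad\tilde f(x)=\langle x,\nabla g(x)\rangle-g(x).
$$

On these balls, $\|x\|=O(r)$ and $\|\nabla^3g\|=O(\kappa^{-1/4}/r)$. Outside them, $\tilde f=\frac12\|x\|^2$. So everywhere

$$
\nabla^2\tilde f(x)=\nabla^2g(x)+\nabla^3g(x)[x]=I+O(\kappa^{-1/4}).
$$

In particular, $\tilde f$ is strongly convex with minimizer zero. The same formula shows that

$$
\nabla^2\tilde f(\tau x)=\frac d{d\tau}\big[\tau\nabla^2g(\tau x)\big].
$$

Integrating over $\tau\in[0,1]$ gives $H_{\tilde f}=\nabla^2g$, and hence $H_{\tilde f}(x_t)=I+E_t$.

Finally, let $f(w)=\tilde f(\bar H^{1/2}w)$. Then $H_f(w_t)=H_t$, so the adaptive rule selects $\beta_t=\beta$ along the cycle. For large $\kappa$ we have $\frac\lambda2I\preceq\nabla^2f\preceq I$. The Hessian is Lipschitz because it is smooth and constant outside a compact set. ∎
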